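# Convex Hulls for Gas Pipes and Compressors: A Short Proof by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pressure loss in pipes and fuel consumption in compressors make gas network optimization nonconvex. Okumuşoğlu and Kocuk proved that the convex hull of the feasible set of a pipe is second-order cone representable, and that the hull for a compressor is power cone representable. We derive both theorems from one explicit formula, which we verify directly with Jensen's inequality. The argument needs no decomposition theorem, no theory of reverse convex constraints and no extreme point analysis. For pipes, it gives a closed-form formulation with two cones and at most twelve weights. For compressors, it also recovers their second-order cone outer-approximation.

## 1 Introduction

Global optimization methods for gas networks obtain their bounds from convex relaxations. For a single network element, the tightest such relaxation is the convex hull of its feasible set. Two elements account for the nonlinearity:

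- **Pipes**: The drop in potential, or squared pressure, is a signed quadratic function of the flow.
- **Compressors**: Fuel use depends on the product of the flow and a fractional power of the compression ratio.

In both cases gas may move in either direction, and each of the two potentials has its own bounds.

### 1.1 Literature Review

Okumuşoğlu and Kocuk [1] obtained conic representations of both hulls. Their proof for pipes treats each flow direction as a quadric cut by a three-dimensional polytope, and uses three general results. A theorem of Tawarmalani and Richard [2] splits the equation into two inequalities. A theorem of Hillestad and Jacobsen [3] shows that the reverse convex inequality has a polyhedral hull, which an appendix of [1] computes by enumerating edges. The rule for convex hulls of unions in [4] then joins the two directions. For compressors, [1] takes a separate route: it locates the extreme points by perturbation, convexifies the curves containing them, and applies the union rule twice.

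The pipe theorem also follows from the theorem of Santana and Dey [5] on a quadratic equation over a polytope, but their proof invokes the same three results. Later papers study several pipes meeting at a node [6], or a fixed-direction pipe in the plane of flow and potential difference [7]. We know of no other proof of the theorems in [1].

Our ingredients are classical. The description of the convex envelope of a concave function by vertex weights goes back to Falk and Hoffman [8]. The homogenized description of a union is due to Balas [9] for polyhedra and to Ceria and Soares [10] for convex sets. Related combinations of these ideas appear in [11, 12]. From [1] we retain the split by flow direction, the two scalings of the compressor set and the pieces they lead to, and the cone constraints (5) below. Using line segments on a surface to pass to its boundary is also the main device of [5]. None of these works is needed to check the proofs.

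### 1.2 Our Contributions

We reprove Theorems 1–3 of [1], keeping their numbering. The contribution is the shorter route: one elementary lemma takes the place of six lemmas, ten propositions and the results quoted from [2–4].

- **Pipes**: We solve the equation for the flow. Each direction becomes the graph of a square root over a polygon, so that every bound restricts only the domain. The hull of such a graph consists of the values between the two sides of Jensen's inequality.
- **Compressors**: At a fixed compression ratio, the feasible points form an affine image of a rectangle. Its corners lie on graphs of the same kind, so the same formula applies.

Section 2 defines the two sets, Section 3 contains the proofs, and Section 4 concludes.

## 2 Problem Formulation

We fix an arc $(i,j)$ and suppress the arc index. The potentials $\pi=(\pi_i,\pi_j)$ lie in a box
$$D=[\underline\pi_i,\bar\pi_i]\times[\underline\pi_j,\bar\pi_j]\subseteq\mathbb R^2_+,$$
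and $f$ denotes the flow.

A pipe has a resistance $w\ge0$ and bounds $\underline\alpha\le0\le\bar\alpha$ and $\underline\beta\le0\le\bar\beta$. Its feasible set is the *Weymouth set*
$$\mathcal X=\{(f,\pi)\in[\underline\alpha,\bar\alpha]\times D:\ \underline\beta\le\pi_i-\pi_j\le\bar\beta,\ \ \pi_i-\pi_j=w|f|f\}.$$

A compressor has parameters $H>0$, $\underline f<0<\bar f$ and $1<\underline r<\bar r$, and an exponent $\kappa\in(0,1)$, written $\hat\kappa$ in [1]. The admissible potentials for the two directions are
$$\Pi^+=\{\pi\in D:\underline r\pi_i\le\pi_j\le\bar r\pi_i\},\qquad \Pi^-=\{\pi\in D:\underline r\pi_j\le\pi_i\le\bar r\pi_j\}.$$
The compression ratio must be defined on these polytopes, so for compressors we assume $0\notin D$, as is implicit in [1]. Both potentials are then positive on $\Pi^\pm$. Put
$$F^\pm(\pi,f)=\Big(\pi,\ f,\ H\big((\pi_j/\pi_i)^{\pm\kappa}-1\big)f,\ 1\Big)\in\mathbb R^5.$$
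The last two coordinates are the fuel loss and the on/off state. The *compression set* is $\mathcal L=\mathcal L^+\cup\mathcal L^-\cup\mathcal L^0$, where
$$\mathcal L^+=F^+(\Pi^+\times[0,\bar f]),\qquad \mathcal L^-=F^-(\Pi^-\times[\underline f,0]),\qquad \mathcal L^0=D\times\{(0,0,0)\}.$$

## 3 Main Results

After fixing notation, we treat pipes in Section 3.2 and compressors in Section 3.3.

### 3.1 Notation

For $\theta\in(0,1)$, the power cone is the convex cone
$$\mathbf P_\theta=\{x\in\mathbb R^2_+\times\mathbb R:\ x_1^\theta x_2^{1-\theta}\ge|x_3|\}.$$
The case $\theta=1/2$ is the rotated second-order cone. A set is *power cone representable* (POWr) if it is a linear image of a set defined by finitely many linear and power cone constraints. *Second-order cone representable* (SOCr) sets are defined likewise.

A *patch* is a set of the form
$$S(Q,a,p,e)=\{z+a(z)^p\,e:\ z\in Q\},$$
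where $Q\subseteq\mathbb R^n$ is a possibly empty polytope, $a$ is an affine function and $e\in\mathbb R^n$. We require either $0<p<1$ and $a\ge0$ on $Q$, or $p<0$ and $a>0$ on $Q$. Thus a patch is a polytope bent in the direction $e$. Every polytope is a patch, with $a\equiv1$, $p=1/2$ and $e=0$.

### 3.2 Convexification of the Weymouth set

**Theorem 1** ([1]). $\operatorname{conv}(\mathcal X)$ *is SOCr.*

We first describe the hull of any finite union of patches, and then observe that $\mathcal X$ is a union of two.

**Lemma 1.** *Let $S_k=S(Q_k,a_k,p_k,e_k)$ be finitely many patches, and let $V_k$ be the vertex set of $Q_k$. For weights $\mu_{kv}$ with $v\in V_k$, define the linear forms*
$$\lambda_k=\sum_{v\in V_k}\mu_{kv},\qquad s_k=\sum_{v\in V_k}\mu_{kv}\,a_k(v),\qquad m_k=\sum_{v\in V_k}\mu_{kv}\,a_k(v)^{p_k}.$$
*Then $\operatorname{conv}(\bigcup_kS_k)$ is the set of points*
$$\sum_k\Big(\sum_{v\in V_k}\mu_{kv}\,v+u_ke_k\Big)\tag{1}$$
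*such that $\mu\ge0$, $\sum_k\lambda_k=1$ and, for each $k$,*
$$\begin{aligned}
&u_k\ge m_k,\quad (s_k,\lambda_k,u_k)\in\mathbf P_{p_k}&&\text{if }0<p_k<1,\\
&u_k\le m_k,\quad (u_k,s_k,\lambda_k)\in\mathbf P_{1/(1-p_k)}&&\text{if }p_k<0.
\end{aligned}\tag{2}$$
*In particular, this hull is POWr, and it is SOCr if every $p_k$ equals $1/2$.*

*Proof.* Let $R$ be the set of these points. It is convex, being a linear image of a convex set. Call the variables with index $k$ the $k$th *block*.

Consider a block with $\lambda_k=1$, drop the index, and put $z=\sum_v\mu_vv\in Q$. Since $a$ is affine, $s=a(z)$, and (2) reads
$$m\le u\le a(z)^p\quad(0<p<1),\qquad\qquad a(z)^p\le u\le m\quad(p<0).\tag{3}$$
The function $t\mapsto t^p$ is concave in the first case and convex in the second. Hence $u=a(z)^p$ satisfies (3), by Jensen's inequality. Every $z\in Q$ arises from some weights, so setting the other blocks to zero gives $S_k\subseteq R$. Therefore $\operatorname{conv}(\bigcup_kS_k)\subseteq R$.

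Conversely, if $u$ satisfies (3), then $z+ue$ lies on the segment between
$$z+a(z)^pe\in S\qquad\text{and}\qquad z+me=\sum_v\mu_v\big(v+a(v)^pe\big)\in\operatorname{conv}(S).$$
As (2) is positively homogeneous, it follows that any block with $\lambda_k>0$ contributes $\lambda_k$ times a point of $\operatorname{conv}(S_k)$ to (1). In a block with $\lambda_k=0$, all weights vanish and (2) forces $u_k=0$. Since $\sum_k\lambda_k=1$, the point (1) lies in $\operatorname{conv}(\bigcup_kS_k)$. ∎

*Proof of Theorem 1.* If $w=0$, then $\mathcal X$ is a polytope. Suppose $w>0$, and put $a_\pm=\pm(\pi_i-\pi_j)/w$, $\alpha_+=\bar\alpha$ and $\alpha_-=\underline\alpha$. When $\pm f\ge0$, the Weymouth equation says that $a_\pm\ge0$ and $f=\pm\sqrt{a_\pm}$, and the flow bound becomes $a_\pm\le\alpha_\pm^2$. This half of $\mathcal X$ is therefore the patch $S\big(\{0\}\times G^\pm,\ a_\pm,\ \tfrac12,\ (\pm1,0,0)\big)$, where
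$$G^\pm=\{\pi\in D:\ \underline\beta\le\pi_i-\pi_j\le\bar\beta,\ \ 0\le a_\pm\le\alpha_\pm^2\}.$$
Apply Lemma 1 to these two patches. ∎

For $w>0$, the resulting formulation can be written out at once. Each $G^\pm$ is a box cut by two parallel lines, so its vertex set $V^\pm$ has at most six elements. A point $(f,\pi)$ belongs to $\operatorname{conv}(\mathcal X)$ exactly when the following system is solvable:
$$\begin{gathered}
f=u^+-u^-,\qquad \pi=\sum_{v\in V^+}\mu_v^+v+\sum_{v\in V^-}\mu^-_vv,\\
\mu\ge0,\qquad \lambda^\pm=\sum_{v\in V^\pm}\mu^\pm_v,\qquad \lambda^++\lambda^-=1,\\
u^\pm\ge\sum_{v\in V^\pm}\mu_v^\pm\sqrt{|v_i-v_j|/w},\qquad w(u^\pm)^2\le\lambda^\pm\sum_{v\in V^\pm}\mu_v^\pm|v_i-v_j|.
\end{gathered}\tag{4}$$
Requiring $\lambda^+\in\{0,1\}$ gives the union of the hulls of the two halves, which is the mixed-integer relaxation used in [1].

**Remark 1.** For a law $\pi_i-\pi_j=w|f|^{\gamma-1}f$ with $\gamma>1$, as in water networks, replace the exponent $1/2$ by $1/\gamma$ and $\alpha_\pm^2$ by $|\alpha_\pm|^\gamma$. The same proof represents the hull with two power cones.

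### 3.3 Convexification of the compression set

#### 3.3.1 The convex hull via power cones

**Theorem 2** ([1]). $\operatorname{conv}(\mathcal L)$ *is POWr.*

By Lemma 1, it suffices to find finitely many patches inside $\mathcal L$ whose convex hull contains $\mathcal L$.

*Proof.* Let $\pi\in\Pi^+$ and $f\in[0,\bar f]$. The ray through $\pi$ meets $D$ in a segment $\{t\pi:t_0\le t\le t_1\}$, where $0<t_0\le1\le t_1$, and both endpoints lie on sides of $D$. The ratio $\pi_j/\pi_i$ is constant along this segment. Hence the segment lies in $\Pi^+$, and the map $(t,g)\mapsto F^+(t\pi,g)$ is affine on the rectangle $[t_0,t_1]\times[0,\bar f]$. It follows that $F^+(\pi,f)$ is a convex combination of the images of the four corners.

The two images with $g=0$ lie in the polytope $\Pi^+\times\{(0,0,1)\}\subseteq\mathcal L^+$. Each of the other two lies on a curve $F^+\big((\Pi^+\cap E)\times\{\bar f\}\big)\subseteq\mathcal L^+$, where $E$ is a side of $D$ that meets $\Pi^+$. One potential equals a constant $c>0$ on $E$, and the curve is the patch with
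$$Q=(\Pi^+\cap E)\times\{(\bar f,-H\bar f,1)\},\qquad e=(0,0,0,H\bar f,0),$$
$$(a,p)=\begin{cases}(\pi_j/c,\ \kappa)&\text{if }\pi_i=c\text{ on }E,\\ (\pi_i/c,\ -\kappa)&\text{if }\pi_j=c\text{ on }E.\end{cases}$$

Exchanging the roles of $i$ and $j$ and replacing $\bar f$ by $\underline f$ handles $\mathcal L^-$. The set $\mathcal L^0$ is itself a polytope. So $\operatorname{conv}(\mathcal L)$ is the hull of three polytopes and at most eight curves, all of them patches, and Lemma 1 applies. ∎

Each curve needs one power cone and at most two weights. The polytopes need no cone, because $e=0$ for them. The extreme points of $\operatorname{conv}(\mathcal L^\pm)$ must lie in the generating patches, so Propositions 3 and 6 of [1] follow as by-products.

#### 3.3.2 An outer-approximation via second-order cones

The last theorem of [1] replaces the power cones by second-order cones when $\kappa=0.114$.

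**Theorem 3** ([1], for $\kappa=0.114$). *Let $1/9\le\kappa\le1/8$. In the above formulation of $\operatorname{conv}(\mathcal L)$, replace the power cone constraint of each curve by*
$$\begin{aligned}
&u^2\le\lambda y_1,\quad y_1^2\le\lambda y_2,\quad y_2^2\le\lambda s&&\text{if }p=\kappa,\\
&\lambda^2\le uy_1,\quad y_1^2\le\lambda y_2,\quad y_2^2\le\lambda y_3,\quad y_3^2\le us&&\text{if }p=-\kappa,
\end{aligned}\tag{5}$$
*with $u\ge0$ and new variables $y\ge0$. The resulting set is SOCr and contains $\operatorname{conv}(\mathcal L)$.*

*Proof.* The constraints (5) are rotated second-order cone constraints, so the set is SOCr and in particular convex. It contains the three polytopes, whose blocks are unchanged.

Take a point on one of the curves, and let $r>1$ be its compression ratio. Represent it as in the proof of Lemma 1, with $\lambda=1$, $u=r^\kappa$ and all other blocks zero. If $p=\kappa$, then $s=r$, and we choose $y=(u^2,u^4)$. If $p=-\kappa$, then $s=1/r$, and we choose $y=(u^{-1},u^{-2},u^{-4})$. In the relevant row of (5), every constraint but the last holds with equality. The last reads $r^{8\kappa}\le r$ or $r\le r^{9\kappa}$, respectively, and both are true. Thus the set contains all the patches, and hence their hull. ∎

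**Remark 2.** This is the outer-approximation of [1, Theorem 3] in other variables. Suppose the free potential on a curve ranges over $[\xi_0,\xi_1]$ with $\xi_0<\xi_1$, and let $\mu_0,\mu_1$ be its weights. The invertible substitution
$$\lambda=\mu_0+\mu_1,\qquad \xi=\mu_0\xi_0+\mu_1\xi_1=cs$$
turns $\mu\ge0$ into $\xi_0\lambda\le\xi\le\xi_1\lambda$, and turns the linear inequality in (2) into the secant inequality of [1]. The block then becomes the set called $\check{\mathcal V}$ or $\check{\mathcal W}$ there. Those sets also impose $u\ge\lambda$, which is redundant: $u\ge m\ge\lambda$ if $p=\kappa$, and $\lambda^{10}\le u^9s\le u^9\lambda$ if $p=-\kappa$.

The direction variables $x^\pm$ of [1] are the total weights of the patches in $\mathcal L^\pm$, and the bounds listed there on $\pi$, $f$ and $x^\pm$ follow from (1). Vertex weights also cover curves that are empty or consist of one point, with no separate treatment.

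## 4 Conclusion

The Weymouth set is a union of two patches, and the compression set has the same convex hull as a union of at most eleven. Jensen's inequality describes the hull of any such union, and this yields all three convexification theorems of [1]. We have not compared the solver performance of the vertex-weight formulations with that of the original ones.
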